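\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,dsfont}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\ind}{\mathds{1}}
\newcommand{\defn}{\coloneqq}
\newcommand{\wh}{\widehat}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\rc}{\mathsf{pm}}
\newcommand{\dm}{\mathsf{ac}}
\newcommand{\own}{\mathsf{own}}
\newcommand{\UCB}{\mathsf{UCB}}
\newcommand{\reg}{\mathsf{reg}}
\newcommand{\bern}{\mathsf{Bern}}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{remark}{\bf Remark}

\begin{document}

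\title{A short proof of the regret bound for trust-aware multi-armed bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a trust-aware multi-armed bandit, a learner recommends arms to a human, who follows the advice with a probability that depends on earlier recommendations. Cai and Zhang showed that a two-stage upper confidence bound (UCB) algorithm has regret $O(\sqrt{KH\log H}+K^4\log^2H)$ with $K$ arms and horizon $H$. We give a short proof of this theorem for the same algorithm, with explicit constants. It needs only the inequalities of Markov and Hoeffding. In the first stage, a symmetry between trust and distrust reduces both kinds of testing error to one problem. In the second, a pathwise bound along the arms actually pulled replaces a martingale comparison between trust and compliance. As a by-product, a simpler first stage lowers $K^4$ to $K^3$.
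\end{abstract}

\medskip
\noindent\textbf{Keywords:} multi-armed bandit, trust dynamics, noncompliance, regret bound

\tableofcontents

\section{Introduction}
\label{sec:intro}

A bandit algorithm that advises a person does not control which arm is pulled. The person may ignore the advice, and unwelcome advice today can make her less willing to listen tomorrow. \citet{cai2024} modeled this feedback through a hidden \emph{trust set}: recommending an arm in the set raises the probability of compliance, and recommending any other arm lowers it. They showed that the usual upper confidence bound (UCB) algorithm can then have nearly linear regret. Their main theorem states that learning the trust set first, and running UCB on it afterwards, restores the classical rate up to a logarithmic factor and a burn-in cost.

Their proof takes considerable computation. For the first stage, it estimates the means and variances of the test statistics by integrals, separately for trusted and untrusted arms, and applies Bernstein's inequality across eight cases. For the second, it bounds the number of followed recommendations of each arm in terms of its reward gap, passes to trust-weighted counts by Freedman's inequality, and optimizes over a gap threshold. This suggests a question:
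\begin{center}
\textit{How much of this machinery does the regret bound need?}
\end{center}

\subsection{Contributions}

We prove Theorem~2 of \citet{cai2024}, with the algorithm and its tuning unchanged, and without variance calculations, martingale inequalities or a decomposition by reward gaps. Two observations make this possible.

First, while a fixed arm is being recommended, one of the two counters that define trust is frozen. After exchanging compliance and refusal if necessary, the observation at time $h$ is therefore Bernoulli with mean $c/(h+1)$ for a constant $c$. The thresholds of the algorithm respect this exchange, and in the ratio of two such means $c$ cancels.

Second, a sum of confidence widths is small along \emph{every} sequence of pulls, whoever chooses them. A followed recommendation costs at most the width of the pulled arm, and a refusal costs at most one. Trust thus enters only through the expected number of refusals.

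The second argument works with any test for the trust set. We use it to show that a test with a single threshold formula reduces the burn-in cost to $O(K^3\log^2H)$, which is progress on a question raised by \citet{cai2024}. This addition plays no part in the proof of their theorem.

\subsection{Related work}

\paragraph{Multi-armed bandits.}
UCB methods go back to \citet{lai1985} and \citet{auer2002}. Bounding regret by a sum of confidence widths is a standard technique, which we borrow; see \citet{russo2014} and \citet[Chapter~3]{slivkins2019}. Bounding the chance that one Bernoulli sum overtakes another is also a familiar problem, for example in community detection \citep{abbe2016}. We treat it by the usual exponential moment method.

\paragraph{Trust and noncompliance.}
Bandits whose recommendations may be ignored were studied by \citet{dellapenna2016}, \citet{kallus2018} and \citet{stirn2018}. The closest work is \citet{cai2024}, which contains the only earlier proof of the theorem that we know of. The model and Algorithm~\ref{alg:main} are theirs. We also keep their division of the analysis into two stages, and their observation that distrust decays like $1/h$ once the trust set is known.

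\subsection{Notation}

We write $[K]\defn\{1,\dots,K\}$, and use $\vee$ and $\wedge$ for maximum and minimum. The indicator of an event is $\ind\{\cdot\}$. Logarithms are natural, and $L\defn\log H$ throughout.

\subsection{Organization}

Section~\ref{sec:problem} recalls the model, and Section~\ref{sec:results} states the algorithm and the theorems. Section~\ref{sec:analysis} derives the main theorem from two lemmas, which are proved in Appendix~\ref{app:main}. Section~\ref{sec:discussion} contains closing comments, and Appendix~\ref{app:variant} treats the shorter first stage.

\section{Problem formulation}
\label{sec:problem}

\paragraph{Trust-aware multi-armed bandit.}
There are $K\ge2$ arms and $H\ge2$ time steps. The reward vectors $R_h\in[0,1]^K$ are i.i.d., with means $r(a)\defn\bE[R_h(a)]$ and $r^\star\defn\max_a r(a)$. At time $h$, a policy-maker recommends an arm $a_h^\rc$ and an implementer pulls an arm $a_h^\dm$. The vector $R_h$ is then drawn, independently of everything so far.

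\paragraph{Decision implementation deviation.}
Given the past and the recommendation, the implementer draws $\chi_h\sim\bern(t_h)$, where $t_h$ is her trust level. If $\chi_h=1$, then $a_h^\dm=a_h^\rc$. Otherwise she picks $a_h^\dm$ by an arbitrary policy $\pi^\own$, which may depend on the past. The policy-maker sees $a_h^\dm$, $R_h(a_h^\dm)$ and $\chi_h$.

\paragraph{Trust update mechanism.}
An unknown set $\cT\subset[K]$ determines the counters
\[
\alpha_h\defn1+\sum_{i<h}\ind\{a_i^\rc\in\cT\},
\qquad
\beta_h\defn1+\sum_{i<h}\ind\{a_i^\rc\notin\cT\}.
\]
They add up to $h+1$, and the trust level is given by
\begin{equation}
\label{eq:trust}
t_h=\frac{\alpha_h}{h+1},\qquad 1-t_h=\frac{\beta_h}{h+1}.
\end{equation}

\begin{assumption}
\label{asmp}
Some arm $a^\star\in\cT$ has $r(a^\star)=r^\star$.
\end{assumption}

\paragraph{Goal.}
We seek a bound on the expectation of
\[
\reg_H\defn\sum_{h=1}^H\big(r^\star-r(a_h^\dm)\big)
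\]
that is uniform over the class $\Pi(K,\cT,\pi^\own)$ of all the instances just described.

\section{Main results}
\label{sec:results}

\subsection{Trust-aware UCB algorithm}

Algorithm~\ref{alg:main} restates Algorithm~1 of \citet{cai2024}. We make three conventions explicit: $m$ is rounded up, the run stops at time $H$ even if Stage~1 is unfinished, and Stage~2 recommends arbitrary arms if $\wh\cT$ is empty.

\paragraph{Stage 1: trust set identification.}
Round $k$ consists of $2m$ recommendations of arm $k$. Let $Y_k^{(1)}$ and $Y_k^{(2)}$ be the averages of $\chi_h$ over its first and last $m$ steps. For $k\ge2$, their difference is compared with a threshold that depends on the number $j$ of arms accepted so far:
\[
\lambda_k(j)\defn
\begin{cases}
1/(5k), & j=0,\\
0, & 0<j<k-1,\\
-1/(5k), & j=k-1.
\end{cases}
\]

\paragraph{Stage 2: trust-aware exploration-exploitation.}
Let $H_0$ be the length of Stage~1. For $h>H_0$, set $N_h(a)\defn1\vee\sum_{H_0<i<h}\ind\{a_i^\dm=a\}$ and
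\[
\UCB_h(a)\defn1\wedge\Bigg\{\frac1{N_h(a)}\sum_{H_0<i<h}R_i(a)\ind\{a_i^\dm=a\}+2\sqrt{\frac{L}{N_h(a)}}\Bigg\}.
\]
An arm not yet pulled in this stage has index $1$.

\begin{algorithm}[t]
\caption{Trust-aware UCB \citep{cai2024}}
\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $m\gets\lceil30K^3L\rceil$, $H_0\gets2mK$ and $\wh\cT\gets\varnothing$.
\FOR{$k=1,\dots,K$}
\STATE Recommend arm $k$ for $2m$ steps.
\STATE If $k=1$, add it to $\wh\cT$ when $Y_1^{(1)}+Y_1^{(2)}\ge1/2$.
\STATE If $k\ge2$, add it to $\wh\cT$ when $Y_k^{(2)}-Y_k^{(1)}\ge\lambda_k(|\wh\cT|)$.
\ENDFOR
\FOR{$h=H_0+1,\dots,H$}
\STATE Recommend a uniformly random maximizer of $\UCB_h$ over $\wh\cT$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Regret upper bound}

The following is Theorem~2 of \citet{cai2024}, with explicit values for its two constants.

\begin{theorem}
\label{thm:main}
For all $K\ge2$ and $H\ge2$, Algorithm~\ref{alg:main} satisfies
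\[
\sup_{\Pi(K,\cT,\pi^\own)}\bE[\reg_H]\le6\sqrt{KH\log H}+61K^4\log^2H.
\]
\end{theorem}

For $H\gtrsim K^7\log^3H$, this is within a factor $O(\sqrt{\log H})$ of the minimax lower bound of order $\sqrt{KH}$ \citep[Theorem~3]{cai2024}.

\begin{remark}
The original estimates for Stage~1 assume that $m/(K^3L)$ exceeds a sufficiently large constant. The proof here covers the value $30$ that the algorithm uses.
\end{remark}

\subsection{A shorter first stage}

If the first $k-1$ arms have been classified correctly, the trust level in round $k$ follows one of two known trajectories. One can simply test against their midpoint. Put $n\defn\lceil13K^2L\rceil$ and $H_0\defn nK$. Starting from $\wh\cT=\varnothing$, recommend each arm $k=1,\dots,K$ for $n$ steps, and add it to $\wh\cT$ when
\begin{equation}
\label{eq:midpoint}
\sum_{i=1}^n\chi_{n(k-1)+i}\ge\sum_{i=1}^n\frac{1+n|\wh\cT|+(i-1)/2}{n(k-1)+i+1}.
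\end{equation}

\begin{theorem}
\label{thm:variant}
For all $K\ge2$ and $H\ge2$, this first stage followed by Stage~2 of Algorithm~\ref{alg:main} satisfies
\[
\sup_{\Pi(K,\cT,\pi^\own)}\bE[\reg_H]\le6\sqrt{KH\log H}+14K^3\log^2H.
\]
\end{theorem}

Near-optimal regret is thus attainable as soon as $H\gtrsim K^5\log^3H$. The proof is in Appendix~\ref{app:variant}.

\section{Analysis}
\label{sec:analysis}

Theorem~\ref{thm:main} follows from one lemma for each stage.

\paragraph{Stage 1: trust set identification.}
The recommendations in this stage are deterministic. So are the trust levels, and hence $\chi_1,\dots,\chi_{H_0}$ are independent. We show that each round makes the first mistake with probability at most $1/H$, which gives the following bound.

\begin{lemma}
\label{lem:one}
If $H>H_0$, Stage~1 of Algorithm~\ref{alg:main} satisfies $\bP(\wh\cT\ne\cT)\le K/H$.
\end{lemma}

\paragraph{Stage 2: trust-aware exploration-exploitation.}
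Once $\wh\cT=\cT$, the counter $\beta_h$ stops growing, and the expected number of refusals is a harmonic sum. All other steps are paid for by confidence widths.

\begin{lemma}
\label{lem:two}
Consider any first stage of fixed length $H_0$, with $3\le H_0<H$, that recommends every arm at least once and outputs a set $\wh\cT$. If it is followed by Stage~2 of Algorithm~\ref{alg:main}, then
\[
\bE[\reg_H]\le6\sqrt{KHL}+H_0L+2K+H\,\bP(\wh\cT\ne\cT).
\]
\end{lemma}

\paragraph{Combining the two stages.}
Theorem~\ref{thm:main} is trivial for $H=2$, since $\reg_H\le H$. Let $H\ge3$, so that $L\ge1$. Then
\begin{equation}
\label{eq:combined}
\bE[\reg_H]\le6\sqrt{KHL}+H_0L+3K.
\end{equation}
This follows from the two lemmas if $H>H_0$, and from $\reg_H\le H$ otherwise. Since $H_0\le60K^4L+2K$ and $5K\le K^4$, we have $H_0L+3K\le61K^4L^2$. Theorem~\ref{thm:main} follows.

\section{Discussion}
\label{sec:discussion}

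The analysis of trust-aware UCB separates into a testing problem for independent coins and a count of refusals. By Lemma~\ref{lem:two}, a faster test for the trust set immediately gives a smaller burn-in cost, and Theorem~\ref{thm:variant} is one example. We do not claim that its dependence on $K$ is optimal, and we leave open the minimax regret for short horizons.

\appendix

\section{Proof of Lemmas~\ref{lem:one} and~\ref{lem:two}}
\label{app:main}

We use the inequality of \citet{hoeffding1963} in the following form. If $X$ is a sum of $\ell$ independent random variables, each confined to an interval of length one, then
\begin{equation}
\label{eq:hoeffding}
\bP\big(X-\bE[X]\ge x\big)\le\exp(-2x^2/\ell),\qquad x\ge0.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:one}}

Let $\cM_k$ be the event that $k$ is the first misclassified arm. It suffices to show that $\bP(\cM_k)\le1/H$ for each $k$.

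\paragraph{Reduction by symmetry.}
Let $s$ be the number of arms $j<k$ for which exactly one of $j,k$ lies in $\cT$. For $h$ in round $k$, put $Z_h\defn\chi_h$ if $k\notin\cT$, and $Z_h\defn1-\chi_h$ if $k\in\cT$. Throughout the round, $\alpha_h=1+2ms$ in the first case and $\beta_h=1+2ms$ in the second. So in both cases, by \eqref{eq:trust}, the $Z_h$ are independent with
\[
Z_h\sim\bern\Big(\frac{1+2ms}{h+1}\Big).
\]
Let $A$ and $B$ be the sums of $Z_h$ over the first and second halves of the round. For $i\in[m]$, the means $p_i$ and $q_i$ of their respective $i$-th terms satisfy
\begin{equation}
\label{eq:means}
q_i\ge\frac{1+2ms}{1+2mk}\ge\frac sk,
\qquad
\frac{p_i}{q_i}=1+\frac{m}{2m(k-1)+i+1}\ge1+\frac{m}{(2k-1)m+1}.
\end{equation}

Suppose that $\cM_k$ occurs and $k\ge2$. If $k\notin\cT$, the test compares $(B-A)/m$ with $\lambda_k(s)$. If $k\in\cT$, it compares $-(B-A)/m$ with $\lambda_k(k-1-s)=-\lambda_k(s)$. Either mistake therefore implies
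\begin{equation}
\label{eq:mistake}
B-A\ge m\lambda_k(s).
\end{equation}
For $k=1$, we have $s=0$, and either mistake implies $A+B\ge m/2$.

\paragraph{The case $0<s<k-1$.}
Here \eqref{eq:mistake} says that $B\ge A$. With $u\defn1/(4k)$, \eqref{eq:means} gives $p_i\ge(1+2u)q_i$ and $q_i\ge1/k$, so that $p_i-(1+u)q_i\ge u/k$. By Markov's inequality and $1+x\le e^x$,
\begin{align*}
\bP(\cM_k)&\le\bE\big[(1+u)^{B-A}\big]
=\prod_{i=1}^m(1+uq_i)\Big(1-\frac{up_i}{1+u}\Big)\\
&\le\exp\Big(-\frac{u}{1+u}\sum_{i=1}^m\big(p_i-(1+u)q_i\big)\Big)
\le\exp\Big(-\frac{m}{20k^3}\Big)\le\frac1H.
\end{align*}

\paragraph{The case $s\in\{0,k-1\}$.}
We check that $\cM_k$ forces a fixed sum of $2m$ independent terms to exceed its mean by at least $0.13m/k$.
\begin{itemize}
\item If $s=0$, which includes $k=1$, then $\cM_k$ implies $A+B\ge0.2m/k$. On the other hand,
\[
\bE[A+B]\le\sum_{h=1}^{H-1}\frac1{h+1}\le L\le\frac{m}{30k}<\frac{0.07m}{k}.
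\]
\item If $s=k-1\ge1$, then $\cM_k$ implies $B-A\ge-0.2m/k$. On the other hand, $\bE[B-A]\le-0.33m/k$, because \eqref{eq:means}, $k\ge2$ and $m\ge33$ give
\[
p_i-q_i\ge\frac{k-1}{k}\cdot\frac{m}{(2k-1)m+1}\ge\frac{m}{(3m+1)k}\ge\frac{0.33}{k}.
\]
\end{itemize}
Since $m\ge60K^2L$ and $0.13^2>1/60$, inequality \eqref{eq:hoeffding} yields $\bP(\cM_k)\le\exp(-0.13^2m/k^2)\le1/H$. \qed

\subsection{Proof of Lemma~\ref{lem:two}}

Each reward vector is independent of all that precedes it, including the choice of arm. The successive rewards collected from an arm $a$ in Stage~2 are therefore an initial segment of an i.i.d.\ sequence with mean $r(a)$; this is the usual reward-stack description \citep[Section~4.6]{lattimore2020}. Let $\cG$ be the event that, for all $a\in[K]$ and $\ell\in[H]$, the average of the first $\ell$ terms of this sequence is within $\sqrt{L/\ell}$ of $r(a)$. By \eqref{eq:hoeffding} and a union bound, $\bP(\cG^{\mathsf c})\le2K/H$. On $\cG$,
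\[
r(a)\le\UCB_h(a)\le r(a)+3\sqrt{L/N_h(a)}
\qquad\text{for all }a\in[K]\text{ and }H_0<h\le H.
\]
This includes the arms not yet pulled, whose index is $1$.

Let $\cE\defn\{\wh\cT=\cT\}$. On $\cE$, Assumption~\ref{asmp} gives $\UCB_h(a_h^\dm)\ge\UCB_h(a^\star)$ whenever $\chi_h=1$. Since no step costs more than one, on $\cE\cap\cG$ every step $h>H_0$ satisfies
\begin{equation}
\label{eq:pathwise}
r^\star-r(a_h^\dm)\le(1-\chi_h)+3\sqrt{L/N_h(a_h^\dm)}.
\end{equation}

We sum the two terms separately. An arm pulled $n_a\ge1$ times in Stage~2 contributes $1+\sum_{j=1}^{n_a-1}j^{-1/2}\le2\sqrt{n_a}$ to the sum below. By Cauchy--Schwarz, on every sample path,
\[
\sum_{h=H_0+1}^H\frac1{\sqrt{N_h(a_h^\dm)}}\le2\sum_{a=1}^K\sqrt{n_a}\le2\sqrt{KH}.
\]
On $\cE$, all recommendations in Stage~2 and at least one in Stage~1 lie in $\cT$, so $\beta_h\le H_0$. As $\cE$ is determined by time $H_0$, \eqref{eq:trust} and $H_0\ge3$ give
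\[
\bE\Bigg[\ind\{\cE\}\sum_{h=H_0+1}^H(1-\chi_h)\Bigg]
\le\sum_{h=H_0+1}^H\frac{H_0}{h+1}\le H_0\log\frac H{H_0}\le H_0(L-1).
\]
Finally, Stage~1 costs at most $H_0$, and outside $\cE\cap\cG$ the regret is at most $H$. Summing \eqref{eq:pathwise} therefore yields
\[
\bE[\reg_H]\le H_0+H_0(L-1)+6\sqrt{KHL}+H\Big(\bP(\cE^{\mathsf c})+\frac{2K}{H}\Big),
\]
which is the claim. \qed

\section{Proof of Theorem~\ref{thm:variant}}
\label{app:variant}

As in Section~\ref{sec:analysis}, we may assume that $H\ge3$ and $H>H_0$. Fix $k$ and let $S\defn|\cT\cap[k-1]|$. At time $h=n(k-1)+i$, with $i\in[n]$,
\[
t_h=\frac{1+nS+(i-1)\ind\{k\in\cT\}}{h+1}.
\]
Let $\tau$ be the right-hand side of \eqref{eq:midpoint} with $S$ in place of $|\wh\cT|$. The mean of the left-hand side is $\tau+d$ if $k\in\cT$ and $\tau-d$ otherwise, where, since $n\ge7$,
\[
d\defn\sum_{i=1}^n\frac{(i-1)/2}{n(k-1)+i+1}\ge\frac{n(n-1)}{4(nK+1)}\ge\frac n{5K}.
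\]
If $k$ is the first misclassified arm, the test uses the threshold $\tau$, so the left-hand side deviates from its mean by at least $d$ in a specified direction. By \eqref{eq:hoeffding}, this has probability at most $\exp(-2n/(25K^2))\le1/H$. Hence $\bP(\wh\cT\ne\cT)\le K/H$, and Lemma~\ref{lem:two} gives \eqref{eq:combined}. Since $H_0\le13K^3L+K$ and $4K\le K^3$, we have $H_0L+3K\le14K^3L^2$. \qed

\end{document}
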